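# Exactness of the Matsubara Dynamics in the Limit of Infinitely Many Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Matsubara dynamics evolves a smooth imaginary-time loop with $N$ Matsubara modes by Newton's equations and averages over a complex Boltzmann weight. It is the parent theory of ring polymer and centroid molecular dynamics, and it is regarded as an approximation which retains quantum statistics and discards real-time coherence. We prove that it becomes exact as $N\to\infty$, in two senses. With the usual sharp mode cutoff, every Taylor coefficient in time of the correlation function converges to the exact quantum one, and so does every order in the anharmonicity at all real times. With a soft cutoff and a bounded analytic anharmonicity of any strength, all multi-time correlation functions converge to the exact quantum ones on every bounded time interval, coherent tunneling included. The proofs rest on a Cauchy–Riemann equation obeyed by the classical averages and on a uniform-in-$N$ estimate of oscillatory integrals.

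**AMS subject classifications:** 81S40, 82C10, 81S30

**Key words:** quantum correlation function, Matsubara dynamics, Matsubara modes, path integral, Cauchy–Riemann equation.

## 1 Introduction

Thermal time correlation functions determine the spectra, transport coefficients and reaction rates of a quantum system. Their static counterparts, the quantum thermal averages, are classical averages over imaginary-time loops and can be sampled by path integral molecular dynamics (PIMD). Ye and Zhou [1] studied the Matsubara mode PIMD, in which the loop has $N$ Fourier modes, and proved that its ergodicity is uniform in $N$. This paper concerns the real-time dynamics of the same loops as $N\to\infty$.

This dynamics was introduced by Hele, Willatt, Muolo and Althorpe [2], and consists of three steps.

1. **Smoothing.** Keep the lowest $N$ modes of the position and momentum loops.
2. **Weighting.** Use the phase-space path integral weight, which contains an oscillatory phase.
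3. **Classical evolution.** Propagate the loops by Hamilton's equations, which conserve the weight.

Centroid molecular dynamics and ring polymer molecular dynamics are further approximations to the Matsubara dynamics [3]. Both depart from the quantum result at a finite order in time [4].

The Matsubara dynamics is itself derived by deleting terms from the quantum Liouvillian. It is understood to remove real-time coherence [2, 5], and recent work continues to treat it as an approximation [6]. It is known to be exact for harmonic potentials, also for multi-time correlation functions [7], and it reproduces anharmonic band intensities at the leading perturbative order [8, 9]. Prada, Pós and Althorpe [5] found almost perfect numerical agreement with quantum dynamics for a strongly damped oscillator, and interpreted it as evidence that coherence is negligible in that system. We know of no earlier result identifying the limit $N\to\infty$ for a general anharmonic potential.

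The main contribution of this paper is that the limit is quantum dynamics itself.

- For the sharp cutoff of [2], Theorem 3.1 proves exactness to all orders in time. For polynomial potentials it also proves exactness to all orders in the anharmonicity, at every real time.
- For a soft cutoff, Theorem 3.2 proves convergence at every real time, without any expansion or smallness condition. The softened dynamics is still a classical Hamiltonian flow of smooth loops which conserves the weight.

Thus smoothing the loops does not remove coherence in the limit. We do not prove nonperturbative convergence at a fixed $t\ne0$ for the sharp cutoff; see Remark 3.1.

The mechanism is simple. The energy generates the real time $t$, and the phase generates the imaginary time $\tau$. The classical KMS identity [10], applied to the complex weight, is then a Cauchy–Riemann equation in $\tau+it$ whose error term is a Poisson bracket. This bracket disappears as $N\to\infty$ when the imaginary times are distinct. The classical flow therefore performs the analytic continuation of the Euclidean correlation functions.

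The main difficulty is to bound the oscillatory averages uniformly in $N$. For this we borrow the representation of potentials as Fourier transforms of measures [11], the frequency decomposition behind Sjöstrand's symbol algebra [12], and classical propagation bounds [13].

Section 2 formulates the dynamics and derives the Cauchy–Riemann identity. Section 3 proves the two theorems, and Section 4 gives examples. The appendices contain the auxiliary estimates.

## 2 Formulation of the Matsubara dynamics

### 2.1 Quantum correlation functions at complex times

Fix $\beta,a>0$, set $\hbar=1$, and consider in $\mathbb R^d$
$$
\hat H=\frac{\hat p^2}{2}+V(\hat q),\qquad V(q)=\frac a2|q|^2+V^a(q),\qquad \mathcal Z=\mathrm{Tr}\,e^{-\beta\hat H}.
$$
A function is *tempered* if it is smooth and each of its derivatives grows at most polynomially. Throughout, the observables are tempered functions of the position, and $V^a$ is real, tempered and bounded below. The kernel of $e^{-s\hat H}$ is then dominated by a multiple of the Mehler kernel, so $O(\hat q)e^{-s\hat H}$ is Hilbert–Schmidt for $s>0$.

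For $\zeta_j=\tau_j+it_j$ with $0\le\tau_1<\dots<\tau_k<\beta$, define
$$
\mathcal W(\zeta)=\frac1{\mathcal Z}\mathrm{Tr}\Big[e^{-(\beta-\zeta_k+\zeta_1)\hat H}O_k\,e^{-(\zeta_k-\zeta_{k-1})\hat H}\cdots O_2\,e^{-(\zeta_2-\zeta_1)\hat H}O_1\Big].
$$
For other orderings of the $\tau_j$, the factors are reordered accordingly. On each ordering $\mathcal W$ is holomorphic, because $e^{-s\hat H}O_je^{-s\hat H}$ is trace class.

The Kubo-transformed correlation function of two observables $A,B$ is
$$
\mathcal C(t)=\frac1\beta\int_0^\beta W(\tau+it)\,d\tau,\qquad W(\zeta)=\frac1{\mathcal Z}\mathrm{Tr}\big[e^{-(\beta-\zeta)\hat H}Be^{-\zeta\hat H}A\big].
$$

### 2.2 Classical dynamics of loops with $N$ modes

Let $\mathbb T=\mathbb R/\beta\mathbb Z$, and let $|\tau|$ be the distance to $0$ in $\mathbb T$. Put $\omega_n=2\pi n/\beta$ and $\hat f(n)=\beta^{-1}\int_{\mathbb T}e^{-i\omega_n\tau}f\,d\tau$.

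For $N=2K+1$, the phase space consists of pairs $(q,p)$ of $\mathbb R^d$-valued trigonometric polynomials of degree at most $K$. Their coefficients in a real orthonormal Fourier basis are canonical coordinates.

A *cutoff* is a real even trigonometric polynomial $\rho_N$ of degree at most $K$ with integral $1$. Write
$$
x=\rho_N*q,\qquad y=\rho_N*p,\qquad \kappa_N=\rho_N*\rho_N .
$$
The energy and the Matsubara phase are
$$
\mathcal H=\frac12\int_{\mathbb T}\big(|p|^2+a|q|^2\big)d\tau+\mathcal V,\qquad \mathcal V=\int_{\mathbb T}V^a(x(\tau))\,d\tau,\qquad \Theta=\int_{\mathbb T}p\cdot\partial_\tau q\,d\tau .
$$
The flow of $\mathcal H$ is global by energy conservation, and it gives
$$
\partial_tx=y,\qquad \partial_ty=-ax-\kappa_N*\nabla V^a(x). \tag{2.1}
$$
Averages over the initial data are defined by
$$
\langle F\rangle_N=\frac{\int F\,e^{-\mathcal H+i\Theta}\,dq\,dp}{\int e^{-\mathcal H+i\Theta}\,dq\,dp}.
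$$
The Matsubara correlation functions are
$$
\mathcal W_N(t,\tau)=\Big\langle\prod_{j=1}^kO_j\big(x(t_j,\tau_j)\big)\Big\rangle_N,\qquad
\mathcal C_N(t)=\frac1{\beta^2}\iint_{\mathbb T^2}\big\langle A(x(0,\sigma))B(x(t,\tau))\big\rangle_N\,d\sigma\,d\tau .
$$

The *sharp cutoff* is the Dirichlet kernel $\rho_N=D_N=\beta^{-1}\sum_{|n|\le K}e^{i\omega_n\tau}$. In this case $x=q$, $y=p$, $\kappa_N=D_N$, and $\mathcal C_N$ is the correlation function of [2].

### 2.3 Relation to the Matsubara mode PIMD

Integrating out $p$ gives the positive weight
$$
\exp\Big\{-\frac12\int_{\mathbb T}\big(|\partial_\tau q|^2+a|q|^2\big)d\tau-\mathcal V\Big\}.
$$
For the sharp cutoff this is the distribution sampled in [1], with the integral $\mathcal V$ evaluated exactly.

Let $\langle\cdot\rangle_0$ denote the average when $V^a=0$, so that $\langle F\rangle_N=\langle Fe^{-\mathcal V}\rangle_0/\langle e^{-\mathcal V}\rangle_0$. Let $G$ be the Green function of $-\partial_\tau^2+a$ on $\mathbb T$, and put $G_N=\kappa_N*G$. Gaussian integration gives
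$$
\langle e^{i\xi}\rangle_0=e^{-\Sigma(\xi,\xi)/2}
$$
for every real linear form $\xi$ on the phase space. Here $\Sigma$ is symmetric and bilinear, $\operatorname{Re}\Sigma$ is positive semidefinite, and
$$
\Sigma(x(\tau),x(\sigma))=G_N(\tau-\sigma)I_d,\quad \Sigma(y(\tau),y(\sigma))=aG_N(\tau-\sigma)I_d,\quad \Sigma(y(\tau),x(\sigma))=iG_N'(\tau-\sigma)I_d. \tag{2.2}
$$
For a linear form $\ell$, let $v_\ell$ be the complex vector with $\ell'(v_\ell)=\Sigma(\ell,\ell')$ for all $\ell'$. Integration by parts gives Wick's formula
$$
\langle \ell F\rangle_0=\langle\partial_{v_\ell}F\rangle_0. \tag{2.3}
$$

### 2.4 The Cauchy–Riemann identity

**Lemma 2.1.** *For tempered functions $F_1,F_2$ on the phase space,*
$$
\big\langle F_2\{F_1,\mathcal H\}\big\rangle_N-i\big\langle F_2\{F_1,\Theta\}\big\rangle_N=\big\langle\{F_1,F_2\}\big\rangle_N .
$$

*Proof.* Hamiltonian vector fields are divergence free, so $\int\{F_1,F_2e^{-\mathcal H+i\Theta}\}\,dq\,dp=0$. Expand the bracket by the Leibniz rule. ∎

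The flow of $\Theta$ is the rotation $(q,p)\mapsto(q,p)(\cdot+s)$. It preserves $\mathcal H$, so the two flows commute, as observed in [2]. For $F_1=O(x(t,\tau))$, whenever it is tempered, the lemma becomes
$$
(\partial_t-i\partial_\tau)\big\langle O(x(t,\tau))F_2\big\rangle_N=\big\langle\{O(x(t,\tau)),F_2\}\big\rangle_N. \tag{2.4}
$$
The operator on the left annihilates exactly the holomorphic functions of $\tau+it$.

## 3 Exactness of the Matsubara dynamics

### 3.1 Assumptions and exactness results

**Assumption.**

(i) $V^a$ is tempered and bounded below, and the observables are tempered.

(ii) For some $r_0>0$, $V^a(q)=\int e^{iw\cdot q}\mu(dw)$ with a complex measure $\mu$ such that $\int e^{r_0|w|}|\mu|(dw)<\infty$. The observables are holomorphic and of polynomial growth in $\{|\operatorname{Im}q|<r_0\}$.

(iii) The cutoff is *soft*: there are widths $\epsilon=\epsilon_N\to0$ such that, for every $\Lambda>0$,
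$$
|\rho_N^{(l)}(\tau)|\le C_\Lambda\,\epsilon^{-1-l}e^{-\Lambda|\tau|/\epsilon},\qquad 0\le l\le3 .
$$

Assumption (ii) implies (i). The results are summarized in Table 1.

| cutoff | sharp | soft |
|---|---|---|
| assumption | (i) ⇒ Theorem 3.1 | (ii)(iii) ⇒ Theorem 3.2 |
| exactness | $\mathcal C_N^{(m)}(0)\to\mathcal C^{(m)}(0)$ for every $m$ | $\mathcal C_N(t)\to\mathcal C(t)$ for every $t$ |
| further result | all orders in the anharmonicity | all multi-time functions |

*Table 1: Exactness of the Matsubara dynamics as $N\to\infty$.*

Constants $C$ never depend on $N$, and $N$ is taken large. For both kinds of cutoff,
$$
\|G_N\|_\infty+\|G_N'\|_\infty\le C. \tag{3.1}
$$
For a soft cutoff this follows from $\|\kappa_N\|_{L^1}\le C$. For the sharp cutoff it holds because the Fourier partial sums of a function of bounded variation are uniformly bounded.

**Remark 3.1.** The constants in Theorem 3.1 depend on the order, so the theorem does not justify summing either series. Whether $\mathcal C_N(t)\to\mathcal C(t)$ at a fixed $t\neq0$ for the sharp cutoff is left open. The proof of Theorem 3.2 does not cover this case, because $D_N$ decays only like $1/|\tau|$.

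**Remark 3.2.** Exactness does not give an efficient algorithm. Already for $V^a=0$, the mean of $e^{i\Theta}$ under the weight $e^{-\mathcal H}$ is $\prod_{|n|\le K}(1+\omega_n^2/a)^{-d/2}$, which decays faster than exponentially in $N$. The proofs below must control a cancellation of this size.

### 3.2 Exactness to all orders for the sharp cutoff

**Theorem 3.1.** *Let $\rho_N=D_N$.*

*(a) Under Assumption (i), for every $m\ge0$ there are $C_m,\alpha_m>0$ such that*
$$
\big|\mathcal C_N^{(m)}(0)-\mathcal C^{(m)}(0)\big|\le C_mN^{-\alpha_m}.
$$

*(b) Let $V^a=\lambda U$, where $U,A,B$ are polynomials. Write the formal perturbation series as $\mathcal C_N=\sum_j\lambda^j\mathcal C_{N,j}$ and $\mathcal C=\sum_j\lambda^j\mathcal C_{\infty,j}$. Then for every $j$, $\mathcal C_{N,j}(t)\to\mathcal C_{\infty,j}(t)$ uniformly on bounded time intervals.*

*Proof.* We derive the same recursion for the classical and quantum Taylor coefficients, and compare them by induction.

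**1. Recursion for the Taylor coefficients**

Let $\mathcal L=\{\cdot,\mathcal H\}$, and define
$$
g_m(\tau)=\big\langle \mathcal L^m[B(q(\tau))]\,A(q(0))\big\rangle_N,\qquad r_m(\tau)=\big\langle\{\mathcal L^m[B(q(\tau))],A(q(0))\}\big\rangle_N .
$$
By rotation invariance, $\mathcal C_N^{(m)}(0)=\hat g_m(0)$. Differentiation under the integral is allowed, because $\mathcal H$ is conserved and dominates $c|(q,p)|^2-C$. Lemma 2.1 gives $g_{m+1}-ig_m'=r_m$, that is,
$$
\hat g_{m+1}(n)+\omega_n\hat g_m(n)=\hat r_m(n). \tag{3.2}
$$

On the quantum side put $W_m=i^mW^{(m)}$ on $(0,\beta)$. By Lemma A.2 these functions are bounded, and $\mathcal C^{(m)}(0)=\hat W_m(0)$. Integrating $W_{m+1}=iW_m'$ by parts gives
$$
\hat W_{m+1}(n)+\omega_n\hat W_m(n)=\frac i\beta\big(W_m(\beta^-)-W_m(0^+)\big). \tag{3.3}
$$
The right side does not depend on $n$. We show next that the same is nearly true in (3.2).

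**2. Locality of the Poisson bracket**

We have $\mathcal Lq=p$ and $\mathcal Lp=-D_N*\nabla V(q)$. By induction, $\mathcal L^m[B(q(\tau_0))]$ is a finite sum of tree integrals
$$
\int_{\mathbb T^{l}}\prod_{v=1}^{l}D_N(\tau_v-\tau_{\pi(v)})\prod_{v=0}^{l}P_v\big(q(\tau_v),p(\tau_v)\big)\,d\tau_1\cdots d\tau_l,\qquad l\le m .
$$
Here $\pi(v)<v$ is the parent of $v$, and each $P_v$ is a monomial in $p$ times a tempered function of $q$. The trees and the $P_v$ do not depend on $N$. Since $\|D_N\|_{L^1}\le C\log N$, Lemma A.3 gives
$$
\|g_m\|_\infty\le C\log^mN. \tag{3.4}
$$

Taking the bracket with $A(q(\sigma))$ attaches one more leaf, because
$$
\{p(\tau_v),A(q(\sigma))\}=-D_N(\sigma-\tau_v)\nabla A(q(\sigma)).
$$
By rotation invariance, $\hat r_m(n)$ is therefore a finite sum of averaged tree integrals with at most $m+1$ edges. The root is at $0$, and the new leaf carries the factor $e^{i\omega_n\sigma}$.

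Use the edge increments $s_e$ as integration variables. Then $\sigma$ is the sum of the increments along the path from the root to the new leaf, and
$$
e^{i\omega_n\sigma}-1=\sum_{e\in\text{path}}\big(e^{i\omega_ns_e}-1\big)\prod_{e'\in\text{path},\ e'\text{ before }e}e^{i\omega_ns_{e'}} .
$$
In the term indexed by $e$, integrate over $s=s_e$ first. Changing $s$ shifts the times in one subtree. Let $\psi(s)$ be the average of the product of the vertex factors. Then
$$
\int_{\mathbb T}D_N(s)\big(e^{i\omega_ns}-1\big)\psi(s)\,ds=\sum_{|j|\le K}\big(\hat\psi(j-n)-\hat\psi(j)\big).
$$
For $|n|\le K/2$, at most $2|n|$ coefficients survive, and their indices exceed $K/2$ in absolute value. Each is $O(N^{-1/2})$ by Lemma A.3. Integrating over the other edges, we obtain
$$
|\hat r_m(n)-\hat r_m(0)|\le C|n|N^{-1/2}\log^mN,\qquad |n|\le K/2. \tag{3.5}
$$

**3. Induction on the order**

Let $e_m=g_m-W_m$. Set $\alpha_0=1/3$ and $\alpha_{m+1}=\alpha_m/(3m+6)$. We claim that
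$$
|\hat e_m(n)|\le C(1+|n|)^mN^{-\alpha_m},\qquad |n|\le K/2. \tag{3.6}
$$
For $m=0$ this follows from Lemma A.1. If it holds for $m$, then (3.2), (3.3) and (3.5) give
$$
|\hat e_{m+1}(n)-\hat e_{m+1}(0)|\le C(1+|n|)^{m+1}N^{-\alpha_m},\qquad |n|\le K/2. \tag{3.7}
$$
Let $n_0=\lfloor N^{\alpha_m/(m+2)}\rfloor$. By (3.4) and Parseval's identity, some $n\in[1,n_0]$ satisfies $|\hat e_{m+1}(n)|\le Cn_0^{-1/2}\log^{m+1}N$. Using this $n$ in (3.7) yields
$$
|\hat e_{m+1}(0)|\le Cn_0^{-1/2}\log^{m+1}N+Cn_0^{-1}\le CN^{-\alpha_{m+1}}.
$$
Together with (3.7), this proves (3.6) for $m+1$. The case $n=0$ of (3.6) is part (a).

**4. Perturbation series**

Steps 1–3 apply to each coefficient of the formal series in $\lambda$. Indeed, Lemma 2.1 is an identity of formal series. In Lemmas A.1 and A.3, the weight $e^{-\mathcal V}$ is replaced by powers of $\int U(q)\,d\tau$, whose Gaussian moments are bounded uniformly in $N$. The coefficients of $W$ are entire, as the next paragraph shows, and this replaces Lemma A.2. Hence all derivatives of $\mathcal C_{N,j}-\mathcal C_{\infty,j}$ at $t=0$ tend to zero.

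At $\lambda=0$, every mode in (2.1) has the same frequency $\sqrt a$. Duhamel's formula shows that the $\lambda^j$ coefficient of $B(q(t,\tau))$ is a polynomial in the initial data with coefficients in
$$
\mathcal E_j=\operatorname{span}\{t^le^{in\sqrt a\,t}:\ 0\le l\le j,\ |n|\le n_j\},
$$
where $n_j$ does not depend on $N$. After enlarging $n_j$, the same holds for $e^{it\hat H}Be^{-it\hat H}$ as a polynomial in $\hat q,\hat p$.

Thus $\mathcal C_{N,j}-\mathcal C_{\infty,j}$ lies in the finite-dimensional space $\mathcal E_j$. Finitely many derivatives at $0$ define a norm on this space, and (b) follows. ∎

### 3.3 Exactness at all real times for soft cutoffs

**Theorem 3.2.** *Under Assumptions (ii)(iii), fix $k\ge1$ and $T>0$. Then $\mathcal W_N$ is bounded on $[-T,T]^k\times\mathbb T^k$ uniformly in $N$, and for every $\varphi\in L^1([0,\beta]^k)$,*
$$
\lim_{N\to\infty}\ \sup_{t\in[-T,T]^k}\Big|\int\varphi(\tau)\big[\mathcal W_N(t,\tau)-\mathcal W(\tau+it)\big]d\tau\Big|=0 .
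$$
*In particular, $\mathcal C_N(t)\to\mathcal C(t)$ uniformly for $|t|\le T$.*

The proof uses an estimate for functionals which depend on the initial loop only near $\tau_1,\dots,\tau_k$. Let $M=2dk$, and let $R$ be a power of two with $1\le R\le\beta/\epsilon$. Define the *window*
$$
X(s)=\big(x(\tau_j+\epsilon s),\,y(\tau_j+\epsilon s)\big)_{j=1}^k\in\mathbb R^M,\qquad |s|\le R,
$$
and the tube
$$
\mathcal T_{R,r}=\Big\{X\in C([-R,R];\mathbb C^M):\ \max_{\alpha,s}|\operatorname{Im}X_\alpha(s)|<r\Big\}.
$$

**Proposition 3.3.** *Under Assumptions (ii)(iii), for $r>0$ and $\nu\in\mathbb N$ there is $C_*$, independent of $N$, $R$ and the $\tau_j$, with the following property. If $F$ is holomorphic on $\mathcal T_{R,r}$ and $|F(X)|\le(1+|X(0)|)^{2\nu}$ there, then*
$$
|\langle F(X)\rangle_N|\le e^{C_*R}.
$$

The proposition is proved in Appendix B. It says that the complex weight costs only an exponential of the window length. The dynamics forgets distant data faster than any exponential, and this will outweigh the cost.

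*Proof of Theorem 3.2.* Constants may depend on $T$. By (iii), for every $\Lambda>0$,
$$
|\kappa_N^{(l)}(\tau)|\le C_\Lambda\epsilon^{-1-l}e^{-\Lambda|\tau|/\epsilon},\qquad 0\le l\le6. \tag{3.8}
$$

**1. Localization of the flow for complex data**

Put $\tilde\kappa(s)=\epsilon\kappa_N(\epsilon s)$, which has period $\beta/\epsilon$. Let $\|s\|$ be the distance from $s$ to $(\beta/\epsilon)\mathbb Z$, and let $I_R=\{|s|\le\min(R,\beta/2\epsilon)\}$. For one component $(X^{\rm pos},X^{\rm mom})\in C([-R,R];\mathbb C^{2d})$ of the window, define
$$
x^0(t,s)=X^{\rm pos}(s)\cos\sqrt a\,t+X^{\rm mom}(s)\frac{\sin\sqrt a\,t}{\sqrt a}.
$$
Let $u_R$ solve
$$
u_R(t,s)=-\int_0^t\frac{\sin\sqrt a\,(t-t')}{\sqrt a}\int_{I_R}\tilde\kappa(s-s')\,\nabla V^a\big((x^0+u_R)(t',s')\big)\,ds'\,dt'.
$$

On $\{|\operatorname{Im}z|\le r_0/2\}$, all derivatives of $V^a$ are bounded. Since $V^a$ is real on $\mathbb R^d$, we also have $|\operatorname{Im}\nabla V^a(z)|\le C|\operatorname{Im}z|$ there. For data in $\mathcal T_{R,r}$, Gronwall's inequality therefore gives $|\operatorname{Im}(x^0+u_R)|\le Cr$ on $I_R$, as long as the solution stays in this strip and $|t|\le T$.

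Fix $r$ with $Cr<r_0/4$. Then $u_R$ exists for $|t|\le T$, is bounded by $C$, and is holomorphic in the data. The radius $r$ does not depend on $N$ or $R$.

Let $R_*$ be the smallest power of two with $R_*\ge\beta/2\epsilon$. Then $I_{R_*}$ is a full period. By (2.1), the $j$th component of the actual window gives
$$
x(t,\tau_j)=x^0(t,0)+u_{R_*}(t,0).
$$

For $R<R_*$, put $h(t)=\sup_se^{-\Lambda\|s\|}|u_{2R}-u_R|(t,s)$. Subtract the two integral equations and use (3.8) together with
$$
e^{-\Lambda\|s\|}\le e^{\Lambda\|s-s'\|}e^{-\Lambda\|s'\|}.
$$
Since $\|s'\|\ge R$ on $I_{2R}\setminus I_R$, we get $h(t)\le C_\Lambda e^{-\Lambda R}+C_\Lambda|\int_0^th|$. Hence, for every $\Lambda>0$,
$$
|u_{2R}(t,0)-u_R(t,0)|\le C_\Lambda e^{-\Lambda R}\qquad\text{on }\mathcal T_{2R,r}. \tag{3.9}
$$

**2. Uniform-in-$N$ bound**

Let $\Phi_R(X)=\prod_jO_j\big(x^0(t_j,0)+u_R(t_j,0)\big)$, where the $j$th factor uses the $j$th component of the window. By (3.9) and the growth of the observables, there is a fixed $\nu$ such that
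$$
|\Phi_1|\le C(1+|X(0)|)^{2\nu},\qquad |\Phi_{2R}-\Phi_R|\le C_\Lambda e^{-\Lambda R}(1+|X(0)|)^{2\nu}
$$
on the corresponding tubes. Since $\mathcal W_N=\langle\Phi_{R_*}(X)\rangle_N$, Proposition 3.3 gives
$$
|\mathcal W_N|\le Ce^{C_*}+C_\Lambda\sum_{R=1,2,4,\dots}e^{(2C_*-\Lambda)R}.
$$
The constant $C_*$ does not depend on $\Lambda$. Choosing $\Lambda=2C_*+1$ proves the uniform bound.

**3. Vanishing of the Poisson bracket**

Fix $(t_l,\tau_l)$, and let $J(t,\tau)$ be the $d\times d$ matrix $\{x(t,\tau),x(t_l,\tau_l)\}$. The flow is canonical, so (2.1) gives
$$
\partial_t^2J=-aJ-\kappa_N*\big(\nabla^2V^a(x)J\big),\qquad J(t_l,\tau)=0,\qquad \partial_tJ(t_l,\tau)=-\kappa_N(\tau-\tau_l)I_d .
$$
Inserting the complex solution of Step 1, this linear equation extends $J$ holomorphically to $\mathcal T_{R_*,r}$. Gronwall's inequality with the weight $e^{\Lambda|\tau-\tau_l|/\epsilon}$ gives, on this tube,
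$$
|J(t,\tau)|\le C_\Lambda\epsilon^{-1}e^{-\Lambda|\tau-\tau_l|/\epsilon}.
$$

At fixed $N$ the real flow has bounded derivatives of every positive order. We may therefore apply (2.4) to the $j$th factor of $\mathcal W_N$, with $F_2$ the product of the other factors. The bracket is a sum over $l\ne j$ of terms $(\nabla O_j\cdot J\nabla O_l)\prod_{i\ne j,l}O_i$.

Suppose the imaginary times are pairwise at distance at least $\delta>0$. Proposition 3.3 with $R=R_*\le\beta/\epsilon$ yields
$$
|(\partial_{t_j}-i\partial_{\tau_j})\mathcal W_N|\le C_\Lambda\epsilon^{-1}e^{(C_*\beta-\Lambda\delta)/\epsilon}. \tag{3.10}
$$
For $\Lambda>C_*\beta/\delta$, the right side tends to zero.

**4. Identification of the limit**

It suffices to work on $\Delta=\{0<\tau_1<\dots<\tau_k<\beta\}$, since the other orderings are obtained by relabeling. For $\varphi\in C_c^\infty(\Delta)$, Step 2, (3.10) and an integration by parts show that $\int\varphi\,\mathcal W_N\,d\tau$ is Lipschitz in $t$, uniformly in $N$. By density and Step 2, these integrals are equicontinuous for each $\varphi\in L^1(\Delta)$.

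By the Arzelà–Ascoli theorem and a diagonal argument, every subsequence has a further subsequence along which $\mathcal W_N(t,\cdot)$ converges weak-$*$ in $L^\infty(\Delta)$, uniformly in $t$. The limit $g(t,\cdot)$ is weak-$*$ continuous in $t$.

By (3.10), $g$ is a distributional solution of the Cauchy–Riemann equations in all the variables $\tau_j+it_j$. By Weyl's lemma it is a holomorphic function on $\Delta+i(-T,T)^k$. Weak-$*$ continuity shows that this function represents $g(t,\cdot)$ for every such $t$.

Lemma A.1 gives $g(0,\cdot)=\mathcal W$ on $\Delta$. Holomorphic functions on a connected domain which agree on a real open set are equal. Hence $g(t,\tau)=\mathcal W(\tau+it)$, also for $|t_j|=T$ by continuity. The limit does not depend on the subsequence, which proves the convergence.

Finally take $k=2$, $O_1=A$, $O_2=B$, $t_1=0$, $t_2=t$ and $\varphi=\beta^{-2}$. By cyclicity of the trace, this gives $\mathcal C_N\to\mathcal C$. ∎

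## 4 Examples

### 4.1 Soft cutoffs

The kernel $\rho_N(\tau)=c_N\cos^{2K}(\pi\tau/\beta)$ satisfies (iii) with $\epsilon=N^{-1/2}$. This follows from $c_N\le C\sqrt K$ and $\cos u\le e^{-u^2/2}$ for $|u|\le\pi/2$.

One can also round the sharp cutoff by an arbitrarily small amount. Fix $\theta>0$. Let $\chi_\theta$ be the convolution of $1_{[-1,1]}$ with a centered Gaussian of variance $\theta^2$, normalized by $\chi_\theta(0)=1$. Set
$$
\rho_N(\tau)=\frac1\beta\sum_{|n|\le K}\chi_\theta(\epsilon\omega_n)e^{i\omega_n\tau},\qquad \epsilon=N^{-1/2}.
$$
By Poisson summation, this is the periodization of a multiple of $\tau^{-1}\sin(\tau/\epsilon)e^{-\theta^2\tau^2/2\epsilon^2}$, up to an error $O(e^{-cN})$ in $C^3$. So (iii) holds for every $\theta>0$.

### 4.2 Model potentials

Assumption (i) covers the quartic oscillator used in [2] and both test potentials of [1]. The spherical potential $\frac12|q|^2+(|q|^2+0.2^2)^{-1/2}$ of [1] also satisfies (ii) for small $r_0$, because
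$$
(|q|^2+c^2)^{-1/2}=\pi^{-1/2}\int_0^\infty s^{-1/2}e^{-sc^2}e^{-s|q|^2}\,ds .
$$

The double well $V(q)=\frac12q^2+he^{-q^2}$ with $h>\frac12$ satisfies (ii) for every barrier height. Let $E_j$ be its eigenvalues and $q_{jl}$ the matrix elements of $\hat q$. For $A=B=q$, Theorem 3.2 gives
$$
\mathcal C_N(t)\longrightarrow\frac1{\mathcal Z}\sum_{j\ne l}|q_{jl}|^2\,\frac{e^{-\beta E_j}-e^{-\beta E_l}}{\beta(E_l-E_j)}\,\cos\big((E_l-E_j)t\big).
$$
The limit is almost periodic and contains an undamped oscillation at the tunneling splitting $E_1-E_0$.

### 4.3 Origin of the quantum correction

The following calculation is not needed in the proofs, but it shows how a classical equation produces a quantum term. Let $d=1$. The Moyal evolution of the symbol $p^3$ is $-3p^2V'+\frac14V'''$, whereas the sharp cutoff gives $\mathcal Lp^3=-3p^2\,D_N*V'(q)$.

Contracting both momenta with $V'$ by (2.2) produces
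$$
3\int_{\mathbb T}D_N(s)\,G_N'(s)^2\,V'''(q(\tau-s))\,ds .
$$
Since $D_N=aG_N-G_N''$ and $G'(0^\pm)=\mp\frac12$, the total mass of this kernel is
$$
3\int_{\mathbb T}D_N\,(G_N')^2=3a\int_{\mathbb T}G_N(G_N')^2\longrightarrow3\int_0^\beta G''(G')^2=\frac14 .
$$
This is the Moyal coefficient. It would be lost if $D_N$ were replaced by a delta function before averaging, since $G_N'(0)=0$.

## 5 Conclusion

As $N\to\infty$, the Matsubara dynamics reproduces quantum dynamics. This holds to all orders for the sharp cutoff, and at all real times for soft cutoffs and bounded analytic anharmonicities. In these senses, the errors of centroid and ring polymer molecular dynamics come entirely from the further approximations that remove the Matsubara phase. Nonperturbative convergence at finite times for the sharp cutoff remains open.

## Appendix A Additional proofs for Section 3

**Lemma A.1.** *Under Assumption (i), $\mathcal W_N(0,\tau)\to\mathcal W(\tau)$ uniformly over distinct $\tau_1,\dots,\tau_k$, for both sharp and soft cutoffs. For the sharp cutoff the error is $O(N^{-1/2})$.*

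*Proof.* Let $\phi$ be the centered Gaussian loop with covariance $G(\tau-\sigma)I_d$. The Feynman–Kac formula [14] states that
$$
\mathcal W(\tau)=\frac{\mathbb E\big[\prod_jO_j(\phi(\tau_j))\,e^{-\int V^a(\phi)}\big]}{\mathbb E\big[e^{-\int V^a(\phi)}\big]} .
$$
By Section 2.3, $\mathcal W_N(0,\tau)$ is the same ratio with $\rho_N*\phi$ in place of $\phi$. Put
$$
\eta_N=\mathbb E|\rho_N*\phi(0)-\phi(0)|^2=\frac d\beta\sum_{n\in\mathbb Z}\frac{|1-\beta\hat\rho_N(n)|^2}{\omega_n^2+a}.
$$
For the sharp cutoff, $\eta_N\le C/N$. For a soft cutoff, $\eta_N\to0$ by dominated convergence.

The Gaussian moments are uniformly bounded, the gradients of $O_j$ and $V^a$ grow polynomially, and $e^{-z}$ is Lipschitz on $[\beta\inf V^a,\infty)$. By Hölder's inequality, the numerators and the denominators differ by at most $C\eta_N^{1/2}$. Jensen's inequality bounds the denominators below. ∎

**Lemma A.2.** *Under Assumption (i), every derivative of $W$ is bounded on $0<\operatorname{Re}\zeta<\beta$.*

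*Proof.* Let $(E_j,\psi_j)$ be the normalized eigenpairs of $\hat H$. By the Mehler bound, the $\psi_j$ decay faster than any power. For $f_l=(1+|q|^2)^{l/2}$ we have
$$
\big(f_l\psi_j,(\hat H-E_j)f_l\psi_j\big)=\tfrac12\|\psi_j\nabla f_l\|^2 .
$$
Since $V\ge\frac a2|q|^2-C$, this gives $\|f_{l+1}\psi_j\|^2\le C_l(1+|E_j|)\|f_l\psi_j\|^2$.

Differentiating $\Delta\psi_j=2(V-E_j)\psi_j$ and integrating by parts, we find inductively that each polynomially weighted Sobolev norm of $\psi_j$ is bounded by a power of $1+|E_j|$. The same then holds for $\|(\hat H-E_j)^mO\psi_j\|$ when $O$ is tempered. Finally,
$$
|W^{(m)}(\zeta)|\le\frac1{\mathcal Z}\sum_{j,l}\big(e^{-\beta E_j}+e^{-\beta E_l}\big)|E_j-E_l|^m|B_{jl}A_{lj}| .
$$
The sum is finite by the Cauchy–Schwarz inequality and $\mathrm{Tr}\,e^{-\beta\hat H/2}<\infty$. ∎

**Lemma A.3.** *Under Assumption (i), let $\rho_N=D_N$ and $\Psi(\tau)=\langle\prod_vP_v(q(\tau_v),p(\tau_v))\rangle_N$, where each $P_v$ is a monomial in $p$ times a tempered function of $q$. Let $\psi(s)$ be obtained from $\Psi$ by adding $s$ to some of the $\tau_v$. Then, uniformly in $N$ and the $\tau_v$,*
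$$
|\Psi|\le C,\qquad |\hat\psi(n)|\le C|n|^{-1/2}\quad(n\ne0).
$$

*Proof.* Apply (2.3) to one momentum $p_\alpha(\tau)$ at a time. There are three kinds of contraction:

- with another momentum $p_\alpha(\sigma)$, which gives $aG_N(\tau-\sigma)$;
- with $f(q(\sigma))$, which gives $iG_N'(\tau-\sigma)\partial_\alpha f(q(\sigma))$;
- with $e^{-\mathcal V}$, which gives the factor $-i\int G_N'(\tau-\sigma)\partial_\alpha V^a(q(\sigma))\,d\sigma$.

After finitely many steps no momentum is left. Each resulting term is an integral, over finitely many auxiliary times, of a product of kernels $G_N,G_N'$ and one average $\langle\prod_if_i(q(\sigma_i))\rangle_N$ with tempered $f_i$.

This last average is taken with respect to a probability measure. Its density relative to the Gaussian law is bounded, as in Lemma A.1. Under the Gaussian law, $\mathbb E|q(\sigma)-q(\sigma')|^2\le C|\sigma-\sigma'|$. So the average is bounded and Hölder continuous of order $1/2$ in the times, uniformly in $N$. With (3.1) this gives $|\Psi|\le C$.

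By Parseval's identity,
$$
\|G_N'(\cdot+h)-G_N'\|_{L^2}^2\le C\sum_{n\ge1}\frac{\min(1,n^2h^2)}{n^2}\le C|h|,
$$
and $G_N$ is uniformly Lipschitz. Hence $\|\psi(\cdot+h)-\psi\|_{L^1}\le C|h|^{1/2}$. Taking $h=\beta/(2n)$ gives the bound on $\hat\psi(n)$. ∎

## Appendix B Oscillatory averages of local functionals

*Proof of Proposition 3.3.* We decompose the functional into slowly varying pieces, and evaluate the oscillatory integral of each piece by a complex Gaussian shift.

**1. Reduction to the harmonic weight**

It suffices to prove the following statement for every $r>0$. If $F$ is holomorphic with $|F|\le1$ on $\mathcal T_{R,r}$, then
$$
|\langle e^{i\xi}F(X)\rangle_0|\le e^{CR}\qquad\text{for every real linear form }\xi, \tag{B.1}
$$
with $C$ independent of $\xi$.

To see this, shrink $r$ so that $Mr^2\le1/2$. A functional as in the proposition is then $(1+\sum_\alpha X_\alpha(0)^2)^\nu$ times a holomorphic functional bounded by $C$.

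By (ii), the exponential series writes $e^{-\mathcal V}$ as a superposition of functions $e^{i\xi}$ with $\xi=\sum_iw_i\cdot x(\sigma_i)$. Its total variation, weighted by $(1+\sum_i|w_i|)^{2\nu}$, is bounded independently of $N$.

Remove the factors $X_\alpha(0)$ one at a time by (2.3). By (2.2) and (3.1), a derivative of $e^{i\xi}$ costs at most $C\sum_i|w_i|$. The direction $X(v_\ell)$ is bounded in the supremum norm, so by Cauchy's estimate a derivative of the bounded functional costs a constant on a tube of half the radius. After at most $2\nu$ steps, (B.1) applies. Finally, $\langle e^{-\mathcal V}\rangle_0\ge e^{-\beta\|V^a\|_\infty}$.

**2. A complex Gaussian process for the imaginary covariance**

By (2.2), $\operatorname{Im}\Sigma(X_\alpha(s),X_\gamma(s'))=b_{\alpha\gamma}(s-s')$, where each $b_{\alpha\gamma}(s)$ is $0$ or $\pm G_N'(\tau_i-\tau_j+\epsilon s)$. We have $G_N^{(l+1)}=\kappa_N^{(l-1)}*(aG-\delta_0)$ and $\epsilon R\le\beta$. Thus (3.1) and (3.8) give
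$$
\|b_{\alpha\gamma}\|_\infty+\sum_{l=1}^6\int_{-4R}^{4R}|b_{\alpha\gamma}^{(l)}|\,ds\le C .
$$
Take a smooth even $\chi$ supported in $[-4,4]$ and equal to $1$ on $[-2,2]$. Write $\chi(s/R)b_{\alpha\gamma}(s)=\int\tilde b_{\alpha\gamma}(\omega)e^{i\omega s}d\omega$. Integration by parts gives
$$
|\tilde b_{\alpha\gamma}(\omega)|\le C\min\big(R,|\omega|^{-1},|\omega|^{-6}\big). \tag{B.2}
$$

Choose measurable square roots $\sigma_{\alpha\gamma}^2=\frac i2\tilde b_{\alpha\gamma}$. Take independent complex white noises $\Xi_{\alpha\gamma}$ with $\mathbb E[d\Xi\,d\Xi]=0$ and $\mathbb E[d\Xi\,d\bar\Xi]=d\omega$. With $\mathbf e_\alpha$ the coordinate vectors, define
$$
Z(s)=\sum_{\alpha,\gamma}\int\sigma_{\alpha\gamma}(\omega)\Big[\mathbf e_\alpha e^{i\omega s}\,d\Xi_{\alpha\gamma}(\omega)+\mathbf e_\gamma e^{-i\omega s}\,d\bar\Xi_{\alpha\gamma}(\omega)\Big].
$$
Since $b_{\gamma\alpha}(-s)=b_{\alpha\gamma}(s)$,
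$$
\mathbb E[Z_\alpha(s)Z_\gamma(s')]=i\,b_{\alpha\gamma}(s-s'),\qquad s,s'\in[-R,R]. \tag{B.3}
$$

By (B.2), $\int|\tilde b_{\alpha\gamma}|\le CR$. For $l=1,2$, the functions $\omega^{2l}|\tilde b_{\alpha\gamma}|$ are bounded by $C$ in both $L^1$ and $L^\infty$. Consequently $Z\in H^2(-R,R)$ almost surely, and
$$
S(Z)=|Z(-R)|+|Z(R)|+\sqrt R\,\big(\|Z'\|_{L^2(-R,R)}+\|Z''\|_{L^2(-R,R)}\big)
$$
has mean at most $CR$. By Plancherel's theorem, $S$ is $C\sqrt R$-Lipschitz with respect to $L^2$ shifts of the white noises. The Gaussian concentration inequality
$$
\mathbb Ee^{\theta S}\le\exp\big(\theta\,\mathbb ES+\tfrac12\theta^2\|S\|_{\rm Lip}^2\big)
$$
therefore gives
$$
\mathbb E\,e^{\theta S(Z)}\le e^{C_\theta R}\qquad(\theta>0). \tag{B.4}
$$

**3. Multiscale coordinates**

Let $R=2^L$, and expand each component of $X$ in the Faber–Schauder basis of $[-R,R]$. The coordinates are the $2M$ endpoint values and the coefficients of the levels $l\le L$. At level $l$ there is one coefficient for each component and each dyadic interval $[s-2^l,s+2^l]$, namely
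$$
X_\alpha(s)-\tfrac12\big(X_\alpha(s-2^l)+X_\alpha(s+2^l)\big).
$$
Level $l$ has $MR2^{-l}$ coefficients. In each component they multiply tents of height $1$ with non-overlapping supports.

The partial sums converge uniformly. By dominated convergence at fixed $N$, it suffices to prove (B.1) for the restriction $f(c)$ of $F$ to finitely many levels, with a constant independent of their number. Here $c=(c_j)$ is the vector of coordinates.

Assign to each coordinate a radius $r_j$ and a bandwidth $\delta_j$. For the endpoint values take $r_j=r/16$ and $\delta_j=1$. At level $l$ take
$$
r_j=\frac r{16}\,2^{-|l|/4},\qquad \delta_j=2^{-|l|/4}\max(1,2^{-l}),\qquad\text{so that}\quad r_j\delta_j=\frac r{16}\,2^{-l/2}.
$$
Since $\sum_{l\in\mathbb Z}2^{-|l|/4}<12$, the function $f$ is holomorphic and bounded by $1$ on $\prod_j\{|\operatorname{Im}c_j|<r_j\}$.

The sum of $|c_j(Z)|$ over level $l$ is at most $C\min\big(\int_{-R}^R|Z'|,\ 2^l\int_{-R}^R|Z''|\big)$. Hence
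$$
\sum_j\delta_j|c_j(Z)|\le C\,S(Z). \tag{B.5}
$$

**4. Frequency decomposition**

Choose $\vartheta\in C_c^\infty((-\frac34,\frac34))$ with $\sum_{n\in\mathbb Z}\vartheta(\cdot-n)=1$. In one variable, let $T_n$ be the Fourier multiplier $\vartheta(\omega/\delta-n)$. Suppose $g$ is holomorphic with $|g|\le1$ on $|\operatorname{Im}c|<\varrho$, and put $u=\varrho\delta$.

For $n\ge1$, $T_ng$ is obtained by applying the multiplier $\vartheta(\omega/\delta-n)e^{-\varrho\omega/2}$ to $g(\cdot-i\varrho/2)$. The $L^1$ norm of its kernel is at most a constant times the $H^1$ norm of $v\mapsto\vartheta(v)e^{-u(n+v)/2}$. This is at most
$$
C(1+u)e^{-un/8}\le Ce^{-un/16}.
$$
Negative $n$ are treated symmetrically, and $T_0g=g-\sum_{n\ne0}T_ng$. So the operator norms of the $T_n$, from bounded holomorphic functions on the strip to $L^\infty(\mathbb R)$, sum to at most
$$
\Gamma(u)=1+\frac{C}{e^{u/16}-1}.
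$$

Applying this in each variable in turn, we obtain
$$
f(c)=\sum_{\mathbf n}e^{i\sum_jn_j\delta_jc_j}\,h_{\mathbf n}(c),
$$
where each $h_{\mathbf n}$ is bounded and has spectrum in $\prod_j[-\delta_j,\delta_j]$. Moreover,
$$
\sum_{\mathbf n}\|h_{\mathbf n}\|_\infty\le\prod_j\Gamma(r_j\delta_j)\le C\exp\Big\{MR\sum_{l\in\mathbb Z}2^{-l}\log\Gamma\Big(\frac r{16}2^{-l/2}\Big)\Big\}\le e^{CR}. \tag{B.6}
$$
The series converges because the logarithm is $O(l)$ as $l\to+\infty$ and decays doubly exponentially as $l\to-\infty$.

**5. Evaluation of each piece**

Let $h=h_{\mathbf n}$. By the Paley–Wiener and Phragmén–Lindelöf theorems, $h$ is entire and
$$
|h(c)|\le\|h\|_\infty\exp\Big(\sum_j\delta_j|\operatorname{Im}c_j|\Big). \tag{B.7}
$$
Let $Y$ be a real centered Gaussian vector in the phase space with covariance $\operatorname{Re}\Sigma$, independent of $Z$. For a real linear form $\eta$, put $a_j=\operatorname{Im}\Sigma(\eta,c_j(X))$ and $\mathbf a=(a_j)$. We claim that
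$$
\big\langle e^{i\eta}h(c(X))\big\rangle_0=e^{-\frac i2\operatorname{Im}\Sigma(\eta,\eta)}\;\mathbb E\Big[e^{i\eta(Y)}\,h\big(c(X(Y))-\mathbf a+c(Z)\big)\Big]. \tag{B.8}
$$

For $h(c)=e^{i\omega\cdot c}$, both sides equal $e^{-\Sigma(\eta',\eta')/2}$ with $\eta'=\eta+\omega\cdot c(X)$, by (B.3). By Fubini's theorem, (B.8) holds whenever $h$ has a smooth compactly supported Fourier transform.

For general $h$, apply this to $h(c)\phi_0(\varepsilon c)$, where $\phi_0$ is the Fourier transform of a smooth compactly supported probability density. Then let $\varepsilon\to0$, using (B.7) and dominated convergence. This proves (B.8).

The vectors $c(X(Y))$ and $\mathbf a$ are real. Therefore (B.7), (B.5) and (B.4) give
$$
\big|\langle e^{i\eta}h(c(X))\rangle_0\big|\le\|h\|_\infty\,\mathbb E\,e^{CS(Z)}\le\|h\|_\infty e^{CR},
$$
uniformly in $\eta$. Take $\eta=\xi+\sum_jn_j\delta_jc_j(X)$ and sum over $\mathbf n$ using (B.6). This proves (B.1), and with it the proposition. ∎
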